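# LIMITS OF DIST-HEDGE: MINIMAX REGRET OF PREDICTION FROM FINITE-PRECISION CONSENSUS+INNOVATIONS MESSAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the smallest regret that an agent can obtain from the messages of the *Dist-Hedge* algorithm of Sahu and Kar. We keep its communication recursion and allow any randomized weighting rule based only on the message history, read with errors of size at most $\epsilon$. Losses and errors are chosen by an oblivious adversary. For every connected network, the minimax regret over $T$ rounds is $\sqrt{\kappa T}$, up to logarithmic factors and a factor of two in the horizon, where $\kappa$ is the error variance of a Kalman filter. We give two consequences that are tight up to constants for small $\epsilon$ and long horizons. On a path of $N$ agents with the Dist-Hedge consensus weights, the worst agent's regret has order $\sqrt{T(N+N^2/\ln(1/\epsilon))\ln N}$. On a family of networks of diameter 60, one agent's regret has order $N\sqrt{T\ln N}$ however small $\epsilon>0$ is. It drops to $O(\sqrt{T\ln N})$ if $\epsilon=0$, or if a single edge is deleted.

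## 1. INTRODUCTION

Networked learners commonly share data by repeated local averaging. An agent then sees a smeared version of a distant loss sequence. The usual analysis bounds the worst-case discrepancy and treats it as a delay. This leaves open how much of the resulting regret is forced by the messages, and how much is due to the way they are used.

Dist-Hedge [1] is a natural setting for this question. Each of $N$ agents observes one expert, spreads its losses by a *consensus+innovations* recursion, and applies exponential weights to the resulting surrogate losses. With $1-r$ the spectral gap, the guarantee in [1] is

$$\sqrt{\frac{T\ln N}{2}\Big(1+\frac{16N^{3/2}r}{1-r}\Big)}. \tag{1}$$

We keep the recursion and optimize over all ways of turning its messages, read to precision $\epsilon>0$, into weights. The results are as follows.

- On every connected network, the minimax regret is determined by a Kalman error variance, up to logarithms and a factor of two in the horizon (Theorem 4.1). This also holds for losses observed through other known linear time-invariant filters.
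- For nonnegative consensus weights and $\epsilon\le1/N$, one local smoothing step achieves regret $O(\sqrt{T/(1-r)}\,\ln N)$. This removes the power of $N$ from (1) (Theorem 4.2).
- If the diameter is $D$ and $\epsilon\le N^{-4}$, some agent suffers an effective delay of order at least $D+D^2/\ln(1/\epsilon)$. This is attained on paths for long horizons (Theorem 4.3).
- The factor $(1-r)^{-1/2}$ cannot be improved for long horizons at any finite precision, even on networks of bounded diameter. In the example, adding one edge multiplies the regret by order $N$ when $\epsilon$ is small (Theorem 4.4).

These are limits of the recursion. Forwarding raw losses along shortest paths instead gives regret $O(\sqrt{DT\ln N})$. As in Dist-Hedge, the weights here do not depend on the replies of the genie that evaluates them in [1].

The minimax effect of a pure delay was found by Weinberger and Ordentlich [2], and expert-dependent delays are treated in [3]. Bar-On and Mansour [4] bound regret by the accumulated error of the cumulative-loss estimates. Theorem 4.1 can beat every worst-case bound of that kind by an arbitrarily large factor. For network-averaged losses, Duchi, Agarwal and Wainwright [5] proved a spectral-gap lower bound for their particular algorithm. Accelerated gossip attains the optimal worst-case factor $(1-r)^{-1/4}$ in that setting, up to logarithms [6], [7]. Our lower bounds fix the recursion but cover every decoder, including those that exploit the history of the iterates as in [8].

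We also borrow two ideas from control theory. Non-minimum-phase zeros limit filtering and tracking [9], [10], and competing paths can create such zeros in a network [11]. We are not aware of an earlier result relating these quantities to minimax regret with expert advice.

Section 2 collects preliminaries, and Section 3 introduces the model and the effective delay. Section 4 states and proves the main results. Section 5 concludes.

**Spectral Graph Theory.** The network is a simple undirected graph on $N\ge2$ vertices, with diameter $D$ and Laplacian $\mathbf L$. The eigenvalues of $\mathbf L$ are $0=\lambda_1\le\dots\le\lambda_N$, with real orthonormal eigenvectors $\phi_j$. We write $\bar\Omega_n$ for agent $n$ together with its neighbors, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. In a connected graph, effective resistances are at most $D$. Convexity therefore gives, for the pseudoinverse,

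$$\mathbf L^+_{ll}\le \frac1N\sum_j(\mathbf e_l-\mathbf e_j)^\top\mathbf L^+(\mathbf e_l-\mathbf e_j)\le D,\qquad \frac1{\lambda_2}\le \operatorname{tr}\mathbf L^+\le ND. \tag{2}$$

Vector norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. ONLINE LEARNING: PREDICTION WITH INEXACT LOSSES

At time $t$, a forecaster chooses a probability vector $(w_{i,t})_i$ and expert $i$ incurs a loss $\ell_{i,t}$. Put $L_{i,t}=\sum_{s\le t}\ell_{i,s}$, with zero losses at times $t\le0$.

**Assumption A1.** *The losses lie in $[0,1]$ and are fixed before play.*

The regret is $\sum_{t\le T}\sum_iw_{i,t}\ell_{i,t}-\min_iL_{i,T}$. For the convex losses of [1], this bounds the regret of the weighted prediction. Equality holds for absolute loss on $[0,1]$ with all outcomes zero. Thus both our upper and lower bounds apply to the setting of [1].

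The following is known [1], [4].

**Lemma 2.1.** *Let A1 hold, and suppose $|\hat L_{i,t}-L_{i,t-1}|\le\Delta$ for all $i,t$. For a suitable $\eta$, the weights $w_{i,t}\propto e^{-\eta\hat L_{i,t}}$ have regret at most $\sqrt{T(1+16\Delta)\ln N/2}$.*

*Proof.* Each weight is at least $e^{-2\eta\Delta}$ times the exact Hedge weight, so the two distributions are within $2\eta\Delta$ in total variation. Hedge has regret at most $\ln N/\eta+\eta T/8$ [12, Theorem 2.2]. Add $2\eta\Delta T$ and optimize. ∎

We use three standard facts. A *sign* is a uniform $\pm1$ variable.

**(F1)** If $Z_1,\dots,Z_m$ are independent sums of $K$ independent signs, then $\mathbb E|Z_1|\ge\sqrt{K/2}$ (Khintchine's inequality). Also, by the binomial tail lower bound (see [13]),
$$\mathbb E\max\{0,Z_1,\dots,Z_m\}\ge c\min\{K,\sqrt{K\ln(m+1)}\}.$$

**(F2)** (Burkholder [14].) If Hilbert-valued martingales $X,Y$ start at zero and their increments satisfy $\|dY_s\|\le\|dX_s\|$, then $\|Y_T\|_{L^p}\le(p-1)\|X_T\|_{L^p}$ for $p\ge2$.

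**(F3)** (Pinelis [15].) If a Hilbert-valued martingale $X$ starts at zero and $\sum_s\|dX_s\|_{L^\infty}^2\le1$, then $\mathbb P(\max_s\|X_s\|\ge\Lambda)\le2e^{-\Lambda^2/2}$.

## 3. DISTRIBUTED SEQUENCE PREDICTION AT FINITE PRECISION

Let $\mathbf S_i(t)\in\mathbb R^N$ list all the agents' surrogate losses for expert $i$. The Dist-Hedge recursion is

$$\mathbf S_i(t+1)=\mathbf W\big(\mathbf S_i(t)+\ell_{i,t}\mathbf e_i\big),\qquad \mathbf S_i(1)=0,\qquad \mathbf W=\mathbf I-\delta\mathbf L. \tag{3}$$

**Assumption A2.** *The graph is connected and $0<\delta<2/\lambda_N$, so that $r=\|\mathbf W-\mathbf J\|<1$.*

This includes the choice $\delta=2/(\lambda_2+\lambda_N)$ of [1], and it implies $\delta<1$.

Fix an agent $n$. Before predicting at time $t$, it reads the entries of $\mathbf S_i(t)$ on $\bar\Omega_n$ for every $i$. It also reads $L_{i,t-1}$ when $i\in\bar\Omega_n$. Its reading for expert $i$ is thus

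$$\mathbf y_{i,t}=(G_i\ell_i)_t+\epsilon\mathbf v_{i,t},\qquad (G_ix)_t=\sum_{s<t}\mathbf g_{i,t-s}\,x_s. \tag{4}$$

Here $\mathbf g_{i,k}=((\mathbf W^k)_{li})_{l\in\bar\Omega_n}$, with an extra coordinate equal to 1 if $i\in\bar\Omega_n$.

**Assumption A3.** *The errors satisfy $\|\mathbf v_{i,t}\|\le1$, are fixed before play, and do not enter (3). The weights at time $t$ are a possibly randomized function of the readings up to time $t$. The agent knows $\mathbf W$, $T$ and $\epsilon$.*

Let $R_T(n)$ be the minimax expected regret of agent $n$. Unless stated otherwise, $\epsilon>0$.

Our lower bounds also apply to independent $\mathcal N(0,\sigma^2)$ reading errors, with $\epsilon=\sigma/(NT^2)$ and an additive loss of 1. Indeed, an agent can add Gaussian noise to (4). The errors $\epsilon\mathbf v$ then change the law of its input by at most $\epsilon\sqrt{NT}/\sigma\le1/T$ in total variation.

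Define the *effective delay* of expert $i$ over $k$ rounds by

$$\kappa_i(k)=\max_{0\ne x\in\mathbb R^k}\frac{(\sum_tx_t)^2}{\|x\|^2+\epsilon^{-2}\|G_ix\|^2}=\mathbf 1^\top(\mathbf I+\epsilon^{-2}G_i^\top G_i)^{-1}\mathbf 1, \tag{5}$$

where $G_i$ is restricted to times $1,\dots,k$. If losses and errors were independent standard Gaussians, this would be the variance of $L_{i,k}$ given the first $k$ readings. For a pure delay $d\le k$, it tends to $d$ as $\epsilon\to0$.

There is a dual description. Put $\mathbf g_i(z)=\sum_{k\ge1}\mathbf g_{i,k}z^k$. For a row-vector filter $F(z)=\sum_{j\ge0}F_jz^j$, let
$$U(z)=\sum_{j\ge0}U_jz^j=\frac1{1-z}-F(z)\mathbf g_i(z).$$
Then

$$L_{i,t}-\sum_{j<t}F_j\mathbf y_{i,t-j}=\sum_{j<t}\big(U_j\ell_{i,t-j}-\epsilon F_j\mathbf v_{i,t-j}\big). \tag{6}$$

Expression (5) is the value of the ridge regression $\min_\varphi\|\mathbf 1-G_i^\top\varphi\|^2+\epsilon^2\|\varphi\|^2$. Hence

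$$\kappa_i(k)=\min_F\sum_{j<k}\big(U_j^2+\epsilon^2\|F_j\|^2\big),\qquad \kappa_i:=\lim_{k\to\infty}\kappa_i(k)=\min_F\sum_{j\ge0}\big(U_j^2+\epsilon^2\|F_j\|^2\big). \tag{7}$$

The sequence $\kappa_i(k)$ is nondecreasing. It is bounded, because multiplying the agent's own surrogate by $N$ gives a geometrically decaying $U$. The last equality follows by taking a coefficientwise convergent subsequence of minimizers. Write $\kappa(k)=\max_i\kappa_i(k)$ and $\kappa=\max_i\kappa_i$.

For scalar readings, such as the agent's own surrogate alone, $\kappa_i$ is a Bode-type integral. This is a classical Wiener–Hopf computation (compare [9], [10]), included for completeness.

**Proposition 3.1.** *Let $\mathbf g_i=g$ be scalar. Suppose $H=(1-z)g$ is rational, has no pole in the closed unit disc, and has $H(1)>0$. Then, counting zeros with multiplicity,*

$$\kappa_i=\sum_{|a|<1,\ g(a)=0}\frac{1-|a|^2}{|1-a|^2}+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\ln\big(1+\epsilon^2/|g(e^{\mathrm i\theta})|^2\big)}{|1-e^{\mathrm i\theta}|^2}\,d\theta. \tag{8}$$

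*Proof.* By the Fejér–Riesz theorem, $|H|^2+\epsilon^2|1-z|^2=|O|^2$ on the circle, where $O$ is real rational, has no zero or pole in the closed disc, and has $O(1)=H(1)$. Take $F=1/O$ and $B=H/O$, so that $U=(1-B)/(1-z)$.

Since $H(1)\ne0$, any other filter of finite cost equals $F+(1-z)K$ with $K$ in the Hardy space $H^2$. The cross term in its cost is twice the real part of the circle average of
$$K\big(H\bar U-\epsilon^2(1-z)\bar F\big)=Kz\,\frac{O-H}{1-z}.$$
This function is analytic and vanishes at zero, so its average is zero and $F$ is optimal.

The cost of $F$ is the average of $2(1-\operatorname{Re}B)/|1-z|^2$. This equals $B'(1)$, since $|1-z^j|^2/|1-z|^2$ has average $j$. Finally, $B$ is a finite Blaschke product times an outer function. Its logarithmic derivative tends to (8) as $z\uparrow1$, by dominated convergence. ∎

For the agent's own surrogate and $i\ne n$, the zero at the origin contributes exactly the distance from $i$ to $n$. Every other zero in the open disc adds a delay that persists as $\epsilon\to0$.

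All our lower bounds use loss pulses that stay hidden until they end.

**Lemma 3.2.** *For each expert $i$ and time $s\le T$, let $f^s$ be a deterministic sequence vanishing after time $s$. Let the amplitudes $(\xi_s)$ be martingale differences, independent across experts. Suppose that, almost surely, for all $i,t$,*

$$\Big|\sum_{s\ge t}\xi_sf_t^s\Big|\le1,\qquad \Big\|\sum_{s\ge t}\xi_s(G_if^s)_t\Big\|\le\epsilon. \tag{9}$$

*Then $R_T(n)\ge\frac12\mathbb E\max_iX_i$, where $X_i=\sum_s\xi_s\sum_tf^s_t$ is formed from expert $i$'s pulses.*

*Proof.* Choose $\ell_{i,t}=\frac12(1-\sum_{s\ge t}\xi_sf^s_t)$ and $\epsilon\mathbf v_{i,t}=\frac12\sum_{s\ge t}\xi_s(G_if^s)_t$. These are admissible by (9), and
$$\mathbf y_{i,t}=\tfrac12(G_i\mathbf 1)_t-\tfrac12\sum_{s<t}\xi_s(G_if^s)_t.$$
The readings up to time $t$ depend only on amplitudes with $s<t$. Given those amplitudes, every $\ell_{i,t}$ has mean $1/2$. So any forecaster has expected loss $T/2$, while $L_{i,T}=(T-X_i)/2$. ∎

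On trees, the effective delay can be bounded directly.

**Lemma 3.3.** *Let A2 hold, let $n$ be any agent, and put $b=\ln(1/\epsilon)$.*

*(a) On a tree with $\epsilon\le(\delta/2)^D/N$, we have $\kappa\le D+1$.*

*(b) On a path with $\delta=1/2$ and $\epsilon\le N^{-4}$, we have $\kappa\le N+4N^2/b+25$.*

*Proof.* The reading of $L_{n,t-1}$ gives $\kappa_n\le1+\epsilon^2$. For $i\ne n$, use only the agent's own surrogate, whose transfer function is $g=[(\mathbf I-z\mathbf W)^{-1}]_{ni}$.

Let $P$ be the path from $n$ to $i$, of length $\rho$. For $|z|<1$, let $Q$ be the principal submatrix of $(\mathbf I-z\mathbf W)^{-1}$ on $P$. For $\lambda\in[-1,1]$,
$$\operatorname{Re}\frac1{1-\lambda z}\ge\frac12,\qquad \operatorname{Re}\frac{1-z}{1-\lambda z}\ge0.$$
The first inequality shows that $\Sigma=Q^{-1}$ exists and has norm at most 2. The second, together with the contribution of the eigenvalue 1, gives $|(1-z)Q_{nn}|\ge1/N$.

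Each component outside $P$ attaches to just one vertex of $P$. So the Schur complement $\Sigma$ is tridiagonal, with off-diagonal entries $-\delta z$. Let $\Sigma'$ be $\Sigma$ without row and column $n$. Cramer's rule gives $g=Q_{nn}(\delta z)^\rho/\det\Sigma'$, and hence

$$|(1-z)g(z)|\ge\frac{|\delta z|^\rho}{N|\det\Sigma'|}. \tag{10}$$

(a) We have $|\det\Sigma'|\le2^\rho$. Thus $F=z^\rho/((1-z)g)$ is analytic in the disc and bounded by $N(2/\delta)^\rho\le1/\epsilon$. It has $U=1+z+\dots+z^{\rho-1}$, so (7) gives $\kappa_i\le\rho+1$.

(b) Here the interior diagonal entries of $\Sigma$ equal 1. Hence $\det\Sigma'=\Sigma_{ii}d_{\rho-1}-(z/2)^2d_{\rho-2}$, where
$$d_j=\sum_{l=0}^j\mu_+^l\mu_-^{j-l},\qquad \mu_\pm=\tfrac12\big(1\pm\sqrt{1-z^2}\big).$$
Since $|\mu_\pm|\le\frac12e^{\sqrt{2|1-z|}}$ and $|\Sigma_{ii}|\le2$, we get $|\det\Sigma'|\le5N2^{-\rho}e^{N\sqrt{2|1-z|}}$.

Put $\gamma=(b/4N)^2$ and
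$$\Phi(z)=\exp\big(-2N(\sqrt{1+\gamma-z}-\sqrt\gamma)\big).$$
The nonconstant coefficients of the exponent are nonnegative, and $\Phi(1)=1$. So $\Phi$ is a probability generating function, with mean $4N^2/b$. Since $\operatorname{Re}\sqrt w\ge\sqrt{|w|/2}$ when $\operatorname{Re}w\ge0$, we also have $|\Phi(z)|\le e^{b/2-N\sqrt{2|1-z|}}$.

By (10), the filter $F=z^\rho\Phi/((1-z)g)$ is analytic and bounded by $5N^2\epsilon^{-1/2}$. Thus $\epsilon^2\sum_jF_j^2\le25$. The coefficients of $U=(1-z^\rho\Phi)/(1-z)$ are tail probabilities, so $\sum_jU_j^2\le\sum_jU_j=\rho+4N^2/b$. ∎

## 4. MAIN RESULTS

We first show that the variance (5), defined through Gaussian white noise, governs regret against bounded adversarial losses.

**Theorem 4.1.** *Let A1–A3 hold. For every agent $n$ and all $1\le k\le T/2$,*

$$c\sqrt{\frac{T\kappa(k)}{\ln(2k)}}\ \le\ R_T(n)\ \le\ 13(1+\ln N)\sqrt{T\kappa(T)}. \tag{11}$$

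*For all $T$ beyond a threshold depending on the filters and on $\epsilon$,*

$$R_T(n)\le C\sqrt{T\kappa\ln N}. \tag{12}$$

*The same holds for arbitrary known filters $\mathbf g_i$ in (4), provided $\kappa<\infty$ in (12).*

*Proof. Lower bound.* Choose $i$ and $f\in\mathbb R^k$ with $\|f\|^2+\epsilon^{-2}\|G_if\|^2=1$ and $\sum_tf_t=\sqrt{\kappa(k)}$. The other experts receive no pulses.

Form $K=\lfloor T/(2k)\rfloor$ blocks of length $2k$. In each block, use the $k$ translates $f^s$ of $f$ that end in its second half. Put $\psi^s_t=(f^s_t,\epsilon^{-1}(G_if^s)_t)$ for $t\le s$, and $\psi_t^s=0$ for $t>s$. These vectors vanish outside the block, and time invariance gives $\sum_s\|\psi^s_t\|^2\le1$.

Let $\Lambda=\sqrt{2\ln(32k)}$. Within a block, draw independent signs $\sigma_s$ in increasing order of $s$. Stop after the first $s$ for which $\|\sum_{s'\le s}\sigma_{s'}\psi^{s'}_t\|\ge\Lambda$ for some $t$. Set $\xi_s=\sigma_s/(\Lambda+1)$ up to and including the stop, and $\xi_s=0$ afterwards. These are martingale differences satisfying (9).

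By (F3), a block stops with probability at most $4ke^{-\Lambda^2/2}=1/8$. The sum $Z$ of its retained signs is symmetric. By (F1) and Cauchy–Schwarz,
$$\mathbb E|Z|\ge\sqrt{k/2}-\sqrt{k/8}=\sqrt{k/8}.$$
The block sums are independent, and each is distributed as an independent sign times its modulus. Jensen's inequality in the moduli and (F1) show that their total has mean absolute value at least $\sqrt{kK}/4\ge\sqrt T/8$. Since $X_i$ is symmetric,
$$\mathbb E\max\{0,X_i\}\ge\frac{\sqrt{T\kappa(k)}}{16(\Lambda+1)}.$$
Lemma 3.2 gives the lower bound.

*Upper bound.* We use the minimax route from regret to martingale inequalities [16]. Burkholder's method was applied to full-information learning in [17].

Round each reading to a finite $\epsilon$-net of its bounded range. Then (4) holds with $\|\mathbf v_{i,t}\|\le2$. There are now finitely many deterministic rules mapping histories to experts. By the minimax theorem, it suffices to bound the Bayes regret under an arbitrary finitely supported prior on losses and errors.

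Let $\mathcal F_t$ be generated by all rounded readings up to time $t$, and let $\mathcal F_{T+1}$ contain everything. Put $\Delta_s=\mathbb E[\,\cdot\mid\mathcal F_{s+1}]-\mathbb E[\,\cdot\mid\mathcal F_s]$. Playing an expert of least conditional mean loss has expected regret at most

$$\mathbb E\max_i\sum_{t\le T}\big(\mathbb E[\ell_{i,t}\mid\mathcal F_t]-\ell_{i,t}\big)=\mathbb E\max_i\Big(-\sum_{s\le T}\Delta_sL_{i,s}\Big). \tag{13}$$

Fix $i$ and a filter $F$. Put $\omega_t=(\ell_{i,t},\mathbf v_{i,t})$ and $u_j=(U_j,-\epsilon F_j)$, so that $\|\omega_t\|^2\le5$. The estimate in (6) at time $s$ is $\mathcal F_s$-measurable, so $\Delta_s$ annihilates it. Therefore

$$\Delta_sL_{i,s}=\sum_{j<s}\langle u_j,\Delta_s\omega_{s-j}\rangle. \tag{14}$$

Let $Z$ be the sum of (14) over an interval $I$ of times $s$, keeping only a set of lags with $\sum\|u_j\|^2\le\alpha$. Suppose at most $h$ of the vectors $\omega_t$ occur, and stack them into a vector $\omega$. By Cauchy–Schwarz, the increments of $Z$ are at most $\sqrt\alpha\,\|\Delta_s\omega\|$ in modulus. Also $\|\sum_{s\in I}\Delta_s\omega\|\le2\sqrt{5h}$, by telescoping. Conditionally on $\mathcal F_{\min I}$, (F2) gives

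$$\|Z\|_{L^p}\le2(p-1)\sqrt{5\alpha h},\qquad p\ge2. \tag{15}$$

Take the filter attaining $\kappa_i(T)$, all times and all lags below $T$, and $p=2+\ln N$. Then (13) is at most $2N^{1/p}(p-1)\sqrt{5T\kappa(T)}$. Since $2e\sqrt5<13$, this proves (11).

For (12), take filters attaining $\kappa_i$. Choose $k$ so that $\sum_{j\ge k}\|u_j\|^2\le\kappa/(1+\ln N)$ for every expert. By the same calculation, lags $j\ge k$ contribute at most $13\sqrt{T\kappa(1+\ln N)}$ to (13).

For lags $j<k$, split time into intervals of length at most $k$. Each interval sum $Z$ has conditional mean zero. By (15), it satisfies $\|Z\|_{L^p}\le pA$ conditionally, with $A=2\sqrt{10\kappa k}$. Thus, for $0<e\lambda A\le1/2$,
$$\mathbb E[e^{-\lambda Z}\mid\mathcal F_{\min I}]\le1+\sum_{p\ge2}(e\lambda A)^p\le\exp(2e^2\lambda^2A^2).$$
These lags therefore contribute at most $\ln N/\lambda+2e^2\lambda A^2\lceil T/k\rceil$. The choice $\lambda=\sqrt{\ln N/(T\kappa)}$ is admissible for $T\ge Ck\ln N$ and gives (12). ∎

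This upper bound is nonconstructive, but worst-case estimation error cannot reproduce it. Consider the readings $L_{i,t-1}+L_{i,t-1-d}$ with $d\ge2$. Their only zero in the open disc is the origin. For small $\epsilon$, (8) gives $\kappa\le2$, so the regret is $O(\sqrt{T\ln N})$ for large $T$.

On the other hand, the cumulative losses $t/2\pm\frac{td}{10T}\sin(\pi t/d)$ are indistinguishable once $T\ge Cd^2/\epsilon$. Every estimator therefore has accumulated error of order $dT$ on one of them. The worst-case bounds from Lemma 2.1 and [4] are then no better than order $\sqrt{dT\ln N}$.

The next result improves (1) with an explicit forecaster. Splitting the error at the mixing time follows [5]. The additional step is a filter that cancels the overshoot caused by rescaling the surrogate by $N$.

**Theorem 4.2.** *Let A1–A3 hold, with $\mathbf W$ entrywise nonnegative and $\epsilon\le1/N$. Put $\tau=\lceil(1+\ln N)/(1-r)\rceil$ and $M_i=N\sum_{k=1}^\tau(\mathbf W^k)_{ni}$. Let $y_{i,t}$ be the reading of the agent's own surrogate, and define*

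$$\hat L_{i,t}=\frac{M_i\hat L_{i,t-1}+Ny_{i,t}}{M_i+1},\qquad \hat L_{i,0}=0. \tag{16}$$

*For every $T$, tuned exponential weights on (16) have regret at most $5\sqrt{\tau T\ln N}$. If $\mathbf W$ is also positive semidefinite, the same holds with $\tau=\lceil ND/\delta\rceil$.*

*Proof.* Fix $i$, drop it from the notation, and put $a_k=N(\mathbf W^k)_{ni}\ge0$. We first check that $\sum_{k>\tau}|a_k-1|\le\tau$. For the first choice of $\tau$, this follows from $|a_k-1|\le Nr^k$ and $Nr^\tau\le1$. For the second, Cauchy–Schwarz and (2) give
$$\sum_k|a_k-1|\le N\sum_{j\ge2}\frac{|\phi_j(n)\phi_j(i)|}{\delta\lambda_j}\le\frac{ND}\delta.$$

Let $Y_t=M^{-1}\sum_{k=1}^\tau a_kL_{t-k}$, or $Y_t=L_{t-1}$ if $M=0$. This convex combination is within $\tau-1$ of $L_{t-1}$ and within $\tau$ of $L_{t-\tau-1}$.

Since $\sum_{k\le\tau}a_k\ell_{t-k}=M(Y_t-Y_{t-1})$, the quantity $Ny_t$ is within $\tau+1$ of $M(Y_t-Y_{t-1})+L_{t-\tau-1}$. Hence
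$$Ny_t=(M+1)Y_t-MY_{t-1}+\zeta_t,\qquad|\zeta_t|\le2\tau+1.$$
By (16), $\hat L_t-Y_t$ is a convex combination of $\hat L_{t-1}-Y_{t-1}$ and $\zeta_t$. Induction gives $|\hat L_t-Y_t|\le2\tau+1$. Apply Lemma 2.1 with $\Delta=3\tau$. ∎

We now show that diffusion imposes a delay beyond the graph distance on every network.

**Theorem 4.3.** *Let A1–A3 hold, with $\epsilon\le N^{-4}$, and put $b=\ln(1/\epsilon)$. For every $T$,*

$$\max_nR_T(n)\ge c\min\Big\{T,\ \sqrt{T\,(D+D^2/b)\ln N}\Big\}. \tag{17}$$

*On the path with $\delta=1/2$, which is the choice of [1], this is tight up to an absolute constant for all sufficiently large $T$.*

*Proof.* One endpoint $n$ of a diameter has at least $N/2$ experts at distance at least $D/2$. We find $k\ge c(D+D^2/b)$ such that $\sum_{j<k}\|\mathbf g_{i,j}\|\le\epsilon$ for each of them. If $D\le3$, take $k=1$.

Otherwise these experts lie at distance at least $\rho=D/4$ from $\bar\Omega_n$. We use Carne's argument [18]. Write $\mathbf W^j=\mathbb E\,\mathsf T_{|Z|}(\mathbf W)$, where $Z$ is a sum of $j$ independent signs and $\mathsf T_l$ is the Chebyshev polynomial of degree $l$. The vector $\mathsf T_l(\mathbf W)\mathbf e_i$ has norm at most 1 and is supported within distance $l$ of $i$. Thus
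$$\|\mathbf g_{i,j}\|\le\mathbb P(|Z|\ge\rho)\le2e^{-\rho^2/(2j)},$$
and $\mathbf g_{i,j}=0$ for $j<\rho$. For $k=\lceil\max\{\rho,\rho^2/(4b)\}\rceil$, the required sum is at most $2k\epsilon^2\le\epsilon$.

Replace $k$ by $\min\{k,T\}$. Give each distant expert the indicators of $\lfloor T/k\rfloor$ consecutive blocks of length $k$ as pulses, with independent signs as amplitudes. Then (9) holds, and Lemma 3.2 with (F1) gives (17). Tightness follows from (12) and Lemma 3.3(b). ∎

On the path, (1) corresponds to a delay of order $N^{7/2}$. The optimal value is of order $N+N^2/b$, so matching the diameter requires order $N$ bits of precision. On bounded-degree expanders with $1-r\ge c$, (17) is at least $c\sqrt T\ln N$ for $T\ge\ln^2N$. The logarithmic factor in Theorem 4.2 is therefore necessary.

The last result exploits the zeros in (8). Let $\mathcal G_m$ be the cycle on $0,1,\dots,118$, with $m$ leaves attached to each of the vertices $0,1,2,3$, and with agent $n$ attached as a leaf to vertex 4. It has $N=4m+120$ vertices and diameter 60.

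**Theorem 4.4.** *Let A1–A3 hold on $\mathcal G_m$, with $m$ larger than an absolute constant.*

*(a) For every admissible $\delta$, every $\epsilon\in(0,1]$, and all $T\ge C(N/\delta)\ln(N/(\delta\epsilon))$,*
$$R_T(n)\ge c\sqrt{(N/\delta)\,T\ln N}.$$
*In particular, $R_T(n)\ge cN\sqrt{T\ln N}$.*

*(b) For $\delta=1/N$, $0<\epsilon\le1/N$, and $T\ge CN^2\ln(1/\epsilon)$,*
$$R_T(n)=\Theta\big(N\sqrt{T\ln N}\big)=\Theta\Big(\sqrt{\frac{T\ln N}{1-r}}\Big).$$

*(c) If $\epsilon=0$, every agent has minimax regret at most $C\sqrt{T\ln N}$.*

*(d) If the edge $\{4,5\}$ is deleted, $\delta=1/N$ and $0<\epsilon\le(2N)^{-120}$, then every agent has minimax regret at most $C\sqrt{T\ln N}$ for all sufficiently large $T$.*

*Proof.* (a) *A common zero of the readings.* We seek $\nu\in\mathbb C$ and $u\ne0$ such that $u_4=u_n=0$ and $(\nu\mathbf I+\mathbf L)u$ is supported on vertex 0.

Give every leaf the value of its neighbor divided by $1+\nu$, and put $\beta=2+\nu+m\nu/(1+\nu)$. The equations at vertices $3,2,1$ are satisfied by
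$$u_3=1,\qquad u_2=\beta,\qquad u_1=\beta^2-1,\qquad u_0=\beta^3-2\beta.$$
The equations at vertices $4,\dots,118$ are satisfied by $u_{4+j}=-P_j(\nu)$ for $0\le j\le115$, where
$$P_0=0,\qquad P_1=1,\qquad P_{j+1}=(2+\nu)P_j-P_{j-1}.$$
Vertex 119 is vertex 0, so the two assignments agree exactly when

$$\beta^3-2\beta+P_{115}(\nu)=0. \tag{18}$$

Put $\nu=x/m$. Since $P_j(0)=j$, the left side of (18) converges locally uniformly, as $m\to\infty$, to
$$(x+2)^3-2(x+2)+115=(x+7)(x^2-x+17).$$
By Hurwitz's theorem, (18) has a root with $m\nu\to(1+\mathrm i\sqrt{67})/2$.

For this nonreal root, $\nu\mathbf I+\mathbf L$ is invertible. So $(\nu\mathbf I+\mathbf L)^{-1}\mathbf e_0$ is a multiple of $u$ and vanishes on $\bar\Omega_n=\{4,n\}$. If $i$ is any of the $m$ leaves of vertex 0, then
$$(1+\nu)(\nu\mathbf I+\mathbf L)^{-1}\mathbf e_i=\mathbf e_i+(\nu\mathbf I+\mathbf L)^{-1}\mathbf e_0,$$
which also vanishes on $\bar\Omega_n$.

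Set $a=1/(1+\delta\nu)$ and $q=m/\delta$. Uniformly over $\delta<1$,

$$q(1-|a|)\to\tfrac12,\qquad q|1-a|\to\sqrt{17}. \tag{19}$$

In particular, $|a|<1$. Since $\mathbf I-a\mathbf W=a\delta(\nu\mathbf I+\mathbf L)$, we conclude that $\mathbf g_i(a)=0$ for all these $m$ experts.

*The pulses.* Let $s$ range over the multiples of $\lceil q\rceil$ in $[T/2,T]$. Put $c_0=1-|a|^{\lceil q\rceil}$ and $\zeta=(1-a)/|1-a|$. Give each of the $m$ experts independent signs as amplitudes, and the pulses
$$f^s_t=c_0\operatorname{Re}(\zeta a^{s-t}),\qquad1\le t\le s.$$
A geometric sum gives $\sum_{s\ge t}|f^s_t|\le1$. For $t\le s$, the identity $\mathbf g_i(a)=0$ gives
$$(G_if^s)_t=c_0\operatorname{Re}\Big(\zeta a^{s-t}\sum_{k<t}\mathbf g_{i,k}a^k\Big)=-c_0\operatorname{Re}\Big(\zeta a^{s-t}\sum_{k\ge t}\mathbf g_{i,k}a^k\Big).$$
Since $\|\mathbf g_{i,k}\|\le1$, this has norm at most $c_0|a|^s/(1-|a|)$. The sum over $s$ is at most $|a|^{T/2}/(1-|a|)$, which is at most $\epsilon$ by (19) and the assumption on $T$. Thus (9) holds.

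Each pulse has total
$$\sum_tf^s_t\ge\frac{c_0(1-|a|^s)}{|1-a|}\ge cq.$$
Scale the pulses down so that their totals all equal $cq$; this preserves the preceding bounds. There are $K\ge cT/q$ pulses, and $K\ge\ln(m+1)$ by the assumption on $T$. Lemma 3.2 and (F1) give
$$R_T(n)\ge cq\sqrt{K\ln(m+1)}\ge c\sqrt{qT\ln N}.$$
Finally, $q\ge cN/\delta$, and $\delta<2/\lambda_N\le2/m$.

(b) The maximum degree is $m+2\le N/2$. So $\mathbf W$ is entrywise nonnegative and positive semidefinite. Theorem 4.2 with $\tau=60N^2$ matches (a).

By (2), $\lambda_2\ge1/(60N)$. The centered indicator of vertex 0 and its leaves gives $\lambda_2\le C/N$. Hence $1-r=\lambda_2/N=\Theta(N^{-2})$.

(c) For an expert at distance $\rho\ge1$, the first nonzero coefficient of the agent's own surrogate occurs at lag $\rho$. It equals $\delta^\rho$ times the number of shortest paths. Forward substitution therefore recovers $\ell_{i,s}$ for all $s\le t-\rho$. Apply Lemma 2.1 with $\Delta=60$.

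(d) The remaining graph is a tree of diameter 119. Lemma 3.3(a) gives $\kappa\le120$ for every agent, and (12) applies. ∎

Parts (a) and (c) show that the long-run regret rate is discontinuous at $\epsilon=0$. Extra precision only postpones the lower bound, and the postponement is linear in the number of bits. Parts (b) and (d) give a Braess paradox that no decoder avoids: one extra link nearly halves the diameter and increases the minimax regret by a factor of order $N$.

## 5. CONCLUSION

We have bounded how far Dist-Hedge can be improved by changing how its finite-precision messages are turned into weights. For nonnegative consensus weights and $\epsilon\le1/N$, the power of $N$ in its guarantee can be removed. The dependence on the spectral gap cannot be improved in general, even at bounded diameter. On a given network, the governing quantity is a Kalman error variance, which accounts for distance, diffusion and non-minimum-phase zeros. It remains open to close the logarithmic gap in (11) and to find an efficient forecaster attaining (12) for every filter.
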